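# Tracking the Fair Configuration of an Unknown Interference Network: Minimax Regret with One Parameter per Cell

Claude

*Autonomous unpublished manuscript*

**Summary**

Model-free interference coordination is usually treated as a bandit problem over a few parameters shared by all cells, because the action set grows exponentially when each cell has its own parameter. We show that this growth does not govern the cost of learning if the cells report their performance separately. Our only structural assumption is that cells compete: a change that favors all the others at least as much as a given cell cannot help that cell. The response need only be Lipschitz, and may be nonconcave and flat on large regions.

For $n$ cells, $T$ time-slots and an unknown number $S$ of stationary periods, we prove that the minimax accumulated shortfall of a cell below the optimal max-min level is $\tilde\Theta(\sqrt{nST})$. This is the rate of an ordinary bandit with $n$ actions. The regret of the network-wide minimum is $\tilde O(n^{3/4}\sqrt{ST})$, and the optimal convergence time to accuracy $\varepsilon$ is $\tilde\Theta(n/\varepsilon^2)$. A variant built on a recent fixed-point algorithm attains regret $\mathrm{poly}(n,\log T)\sqrt{ST}$ in polynomial time. If only the network-wide minimum is observed, regret of order $T^{n/(n+1)}$ is unavoidable.

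**KEYWORDS:** Interference coordination, max-min fairness, non-stationary bandits, minimax regret

## 1 | INTRODUCTION

The cells of a heterogeneous network compete for users and spectrum. Operators regulate this competition through the Cell Range Extension (CRE) biases, the transmit powers and the Almost Blank Subframe (ABS) ratio. Good values depend on conditions that are hard to model and that change during operation.

Alcaraz, Ayala-Romero, Vales-Alonso and Losilla-Lopez [1] ask whether the best configuration can be tracked from measurements alone, at what cost, and how long each exploration stage should last. Their algorithm, LEOS, tunes two shared parameters using a pooled throughput percentile, chosen as a proxy for max-min fairness. Its analysis concerns a fixed response and depends on an error probability that is left as a parameter. The authors restrict the method to few parameters and propose per-cell biases as future work.

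We study their questions with one parameter per cell. The starting point is their explanation of why the response is unimodal: moving a parameter helps one group of users and harms another, so the worse of the two performances first rises and then falls. This mechanism carries much more information than the unimodality it produces. When a cell performs below a feasible target, it rules out a whole cone of candidate configurations. Pooling the measurements hides which cone it is.

Three difficulties arise in using this information. Cutting methods need exact signs, which noisy samples cannot supply near a threshold. An informative configuration may starve some cells while it is measured. Finally, the attainable level is unknown, and it can rise without any visible effect on the configuration in use.

Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 presents the algorithm, and Section 5 a polynomial-time alternative. Section 6 states the bounds and Section 7 concludes. The proofs are in the Appendix.

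## 2 | RELATED WORK AND CONTRIBUTION

### 2.1 | Related Work

Guarantees for unimodal bandits [1,2] involve the number of actions or the size of a neighborhood. Both are exponential in $n$ for the grids of [1]. Lipschitz bandits [3,4] need no unimodality, but their regret exponent tends to one with the dimension.

Monotonicity of interference is classical in power control [5] and underlies load balancing by stochastic approximation [6]. The closest learning result is that of Chandak, Bistritz and Bambos [7]. For a related class of unknown competitive rewards, they prove convergence of a distributed algorithm to a given feasible target in a stationary environment. Regret bounds for max-min allocation are available when each agent's payoff depends only on its own share [8,9].

Our problem is also related to fixed points of maps that are nonexpansive in the maximum norm. Chen, Li and Yannakakis [10] found such points with polynomially many exact queries, using pyramids and balanced points; see also [11]. A polynomial-time algorithm due to OpenAI is presented by Fearnley [12]. These methods assume exact values and charge all queries equally. Iterative methods for noisy values [13,14] seek bounds that are nearly independent of the dimension, and [13] proves an $\varepsilon^{-3}$ barrier for them in general norms. They do not address regret.

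| | [1,2] | [3,4] | [7] | [10–12] | **Ours** |
|---|---|---|---|---|---|
| Noisy observations | Yes | Yes | Yes | No | **Yes** |
| Changing response | Yes | In [4] | No | No | **Yes** |
| Regret $\mathrm{poly}(n)\sqrt T$, up to logarithms | No | No | No | No | **Yes** |

**TABLE 1** Comparison with earlier approaches

We borrow the pyramid geometry from [10], Lipschitz extension from McShane [15], and exponential weights from [16]. Random probing at several scales comes from [17–19]. Hidden ordered partitions, used in our lower bound, are familiar from adaptivity lower bounds [20].

### 2.2 | Contribution

- We determine the minimax per-cell tracking regret and the optimal convergence time, up to logarithms.
- We make exact cutting methods work with noise. The learner edits its estimates so that they are exact values of a nearby competitive response, and the editing errors do not accumulate.
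- We give a stopping rule and a reweighting scheme that limit the exploration cost borne by every cell.
- We turn any deterministic solver for maximum-norm contractions into an algorithm with square-root regret.

## 3 | THE INTERFERENCE COORDINATION PROBLEM

### 3.1 | Parameters and Competitive Structure

There are $n\ge2$ cells. A configuration is a point of
$$\mathcal X=\{x\in\mathbb R^n:\ \max x-\min x\le1\},$$
where $\max$ and $\min$ of a vector range over its coordinates. A larger $x_i$ favors cell $i$. We write $\|\cdot\|$ for the maximum norm, and a scalar added to a vector is added to every coordinate. Let
$$d_i(v)=v_i-\min v .$$
This function is subadditive and satisfies $0\le d_i(v)\le2\|v\|$.

A *response* $u:\mathcal X\to[0,1]^n$ gives the expected performance of each cell. It is *competitive* if
$$u_i(y)-u_i(x)\le L\,d_i(y-x)\qquad\text{for all }x,y\in\mathcal X\text{ and all }i. \tag{1}$$
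Thus $u$ is Lipschitz, depends only on differences of coordinates, and gives no gain to the cell whose parameter rises least. The known integer $L\ge1$ enters our bounds only through its logarithm. Two standard settings satisfy (1).

**Per-cell CRE biases.** Let cell $i$ have bias $-\omega x_i$ dB, and let $u_i$ be its spare capacity $(1-\text{load}_i)_+$. Assume finite traffic and peak rates that are bounded below and independent of the biases. Moving from $x$ to $y$, cell $i$ sheds only users whose association margin was at most $\omega d_i(y-x)$. So (1) holds when the margins have bounded density, as under independent lognormal shadowing.

**Per-cell powers.** With fixed association, let cell $i$ transmit at power $Pe^{\omega(x_i-\max x)}$. The log-SINR of each of its users increases by at most $\omega d_i(y-x)$. Inequalities of this form are preserved by nondecreasing Lipschitz functions, order statistics and expectations. So (1) holds for the expected empirical 5th percentile of each cell's capped and normalized user rates.

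### 3.2 | Problem Formulation

In slot $t=1,\dots,T$, with $T\ge2$, the learner selects $x_t\in\mathcal X$. It then observes $Y_t\in[0,1]^n$, whose mean given the past and $x_t$ is $u_t(x_t)$. The coordinates of $Y_t$ may be dependent. The competitive responses $u_t$ are fixed in advance and form at most $S$ stationary periods. The changes are arbitrary and $S$ is unknown.

Let $f_t(x)=\min_iu_{t,i}(x)$, and let $f_t^*=\max_xf_t(x)$ be the optimal fair level. We omit $t$ when the response is fixed.

The operator chooses a partition $\mathcal I$ of the cells into groups of size at most $g$. With $f_{t,I}=\min_{i\in I}u_{t,i}$, the *regret of group* $I$ is
$$R_I=\sum_{t=1}^T\big(f_t^*-f_{t,I}(x_t)\big)_+ .$$
For $g=1$ this is the accumulated shortfall of one cell, with no credit for surplus in other slots. For the single group of all cells it is the usual dynamic regret $R=\sum_t(f_t^*-f_t(x_t))$.

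Set $\Lambda=2\log(nLT)$. We will divide the slots into fixed interleaved *lanes*. Let $\mathcal E$ be the event that
$$\Big|\sum_t\big(Y_{t,i}-u_{t,i}(x_t)\big)\Big|\le\sqrt{\Lambda\ell} \tag{2}$$
for every cell and every run of $\ell$ consecutive slots of a lane. By the Azuma–Hoeffding inequality, $P(\mathcal E^c)\le2nT^2e^{-2\Lambda}\le1/T$. All constants in $O(\cdot)$ are absolute.

## 4 | BALANCED EXPLORATION WITH RANDOM PROBING

### 4.1 | Searches

The basic subroutine is $\mathrm{Search}(\lambda,\delta)$, with target $\lambda\in[0,1]$ and tolerance $\delta\in[e^{-\Lambda},1]$. It runs in one lane as a sequence of *stages*, each holding one configuration $x$ for some number $\ell$ of slots. It ends by returning a configuration or by failing.

For $B\ge\Lambda$, we call it a *$B$-search* if it always ends within $B/\delta^2$ slots of its lane and the following hold on $\mathcal E$, as long as the response has not changed since the call:

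- **(S1)** A returned configuration satisfies $f(x)\ge\lambda$.
- **(S2)** It does not fail if $f^*\ge\lambda+\delta$.
- **(S3)** At all times and for each group, $\sum_{\text{stages}}\big[\ell(\lambda-f_I(x))_++\sqrt{\Lambda\ell}\big]\le B/\delta$. The running stage counts with its current length.

The *observed shortfall* of a stage with sample mean $\bar Y$ is $c_I=\ell\max_{i\in I}(\lambda-\bar Y_i)_+$. On $\mathcal E$, under a fixed response,
$$\big|c_I-\ell(\lambda-f_I(x))_+\big|\le\sqrt{\Lambda\ell}. \tag{3}$$

### 4.2 | Balanced Exploration

Define the pyramids $P_i^\pm(x)=\{z:\pm(z_i-x_i)=\|z-x\|\}$, and set
$$\varepsilon=\frac\delta4,\quad m=\Big\lceil\frac{\Lambda}{\varepsilon^2}\Big\rceil,\quad\rho=\frac{\varepsilon^2}{8L^2},\quad D=\sqrt{gm},\quad\eta=\frac1{5nD\sqrt\Lambda}.$$
The search keeps a candidate set $K$ and a list of records $(x^s,v^s)$. The records define the envelopes
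$$A_i^-(z)=\max_s\big[v_i^s-Ld_i(x^s-z)\big],\qquad A_i^+(z)=\min_s\big[v_i^s+Ld_i(z-x^s)\big],$$
which equal $-\infty$ and $+\infty$ while the list is empty.

**Algorithm 1.** Start with $K=[0,1]^n$. Repeat the following stage while $\mathrm{vol}(K)\ge\rho^n$, and fail when this condition is violated.

1. **Weights.** Let $C_I$ be the sum of the earlier values of $c_I$, and let $\pi$ be the probability vector proportional to $(e^{\eta C_I})_{I}$. Set $p_I=\pi_I/2+1/(2|\mathcal I|)$, and $w_i=p_I/|I|$ for $i\in I$.
2. **Configuration.** Choose $x\in\mathbb R^n$ minimizing $E\|x-Z\|-\frac12\langle w,x\rangle$, where $Z$ is uniform on $K$.
3. **Stopping.** Hold $x$. Cell $i$ is *flagged* for the rest of the stage once its first $\ell$ samples satisfy $\sum(\lambda-Y_{t,i})>\sqrt{\Lambda\ell}$. Let $W_\ell$ be the total $p$-weight of groups with a flagged cell after $\ell$ slots. Stop at the first $\ell<m$ such that
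$$W_\ell\ge\sqrt{g\ell/m}. \tag{4}$$
Such a stage is *short*. Otherwise stop at $\ell=m$, and call the stage *full*.
4. **Short stage.** Remove $P_i^-(x)$ from $K$ for every flagged $i$.
5. **Full stage.** Obtain $v_i$ by clipping $\bar Y_i$ to $[A_i^-(x),A_i^+(x)]$, and record $(x,v)$. If $\min v\ge\lambda+\varepsilon$, return $x$. Otherwise, for each $i$, remove $P_i^+(x)$ if $v_i+\varepsilon x_i>\lambda+3\varepsilon$, and remove $P_i^-(x)$ if not.

Step 5 cuts in every coordinate, including those whose sign the samples cannot determine. Clipping makes all these cuts correct for one response that is defined only in hindsight.

### 4.3 | Tracking

To operate under changes, we abort a search, counting it as failed, as soon as either of the following occurs:

- **(G1)** For some group, $\sum_{\text{stages}}(c_I+\sqrt{\Lambda\ell})>2B/\delta$, including the running stage.
- **(G2)** Two subintervals of the running stage, of lengths $\ell'$ and $\ell''$, have sample means differing in some cell by more than $\sqrt{\Lambda/\ell'}+\sqrt{\Lambda/\ell''}$.

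Let $N=\lceil16B\rceil$ and $\delta_j=2^{-j}$. We use $J=\lceil\log_2T\rceil+4$ lanes: one monitor lane, two refinement lanes, and probe lanes $k=0,\dots,\lceil\log_2T\rceil$. A *round* consists of one slot of each lane.

**Algorithm 2.** An *episode* starts with level $\lambda=0$ and incumbent $\bar x=0$. It proceeds in phases $j=0,1,\dots$, where phase $j$ lasts $N4^j$ rounds. A lane that is not running a search plays $\bar x$. In phase $j$:

1. **Refinement.** Run $\mathrm{Search}(\lambda+\delta_j/4,\delta_j/4)$ and $\mathrm{Search}(\lambda+\delta_j/2,\delta_j/4)$. If either succeeds, then at the end of the phase replace $(\lambda,\bar x)$ by the highest successful target and its configuration.
2. **Probing.** For each $k\le j$ with $\lambda+2\delta_k\le1$, divide lane $k$ into blocks of $N4^k$ rounds. Each block is independently *active* with probability $2^{k-j}$. An active block runs $\mathrm{Search}(\lambda+2\delta_k,\delta_k)$.
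3. **Restart.** Begin a new episode after the current round if a probe returns a configuration. Do the same if some $\ell$ consecutive monitor slots of this phase satisfy $\sum(\lambda-Y_{t,i})>\sqrt{\Lambda\ell}$ for some cell.

## 5 | A POLYNOMIAL-TIME ALTERNATIVE

We do not know how to perform step 2 of Algorithm 1 efficiently. This section gives a different search, based on a *contraction solver*. By this we mean a deterministic algorithm that queries a $(1-\gamma)$-contraction $\Psi$ of a cube, in the maximum norm, and finds a point $\zeta$ with $\|\Psi(\zeta)-\zeta\|\le\xi$. By [12, Theorem 4.1], there is a solver whose queries and running time are polynomial in $n$, $\log(1/\gamma)$ and $\log(1/\xi)$. Only Theorem 3 uses this result.

A solver may ask about very poor configurations, which are too costly to measure accurately. We therefore repair each query by a recursive call at a coarser accuracy.

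Set $\varepsilon=\delta/6$, $\mu=\lambda+5\varepsilon$, $h=1/\lceil L/\varepsilon\rceil$, $\gamma=h/4$ and $\xi=h^2/8$. Let $Q$ bound the solver's number of queries over all admissible $\delta$. Put $Q'=(n+1)Q+1$ and $\varepsilon_r=(2Q')^r\varepsilon$. Write $\lfloor\cdot\rfloor_h$ for rounding down to the grid $h\mathbb Z^n$. The least point of $\mathcal X$ above $x$ is $x^\uparrow$, where $x_i^\uparrow=\max\{x_i,\max x-1\}$.

**Algorithm 3.** The search returns $\mathrm{Lift}_0(0)$, and fails if any nested call fails. For a grid point $x$, $\mathrm{Lift}_r(x)$ operates as follows.

1. Replace $x$ by $x^\uparrow$. If $\varepsilon_r\ge1$, return $x$.
2. Run the solver on the cube $x+[0,3]^n$ with
$$\Psi(\zeta)=x+(1-\gamma)\,\mathrm{clip}_{[0,3]}\big(\bar H(\zeta)-x\big),\qquad\bar H(\zeta)=\int_0^1H(\lfloor\zeta+\theta h\rfloor_h)\,d\theta .$$
3. Let $\zeta$ be its output and $z=\lfloor\zeta\rfloor_h$. Return $z^\uparrow$ if $H(z)\le z+2h$, and fail otherwise.

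Each call builds its own grid map $H$ on demand. To evaluate it at a new point $q$, obtain $q'=\mathrm{Lift}_{r+1}(q)$ and hold $q'$ for $\lceil\Lambda/\varepsilon_r^2\rceil$ slots. Then $H(q)$ is the vector $\lfloor q'+(\mu-\varepsilon_r-\bar Y)/L\rfloor_h$, with coordinate $i$ clipped to
$$\Big[\max_s\big(H_i(q^s)-\max(q^s-q)\big),\ \min_s\big(H_i(q^s)+\max(q-q^s)\big)\Big]. \tag{5}$$
Here $q^s$ ranges over the points already evaluated in this call.

## 6 | PERFORMANCE ANALYSIS

### 6.1 | Upper Bounds

**Lemma 1.** Algorithm 1 is a $B$-search with $B=O(n\sqrt g\,\Lambda^3)$. It uses $O(n\Lambda^2/\delta^2)$ slots.

*Proof.* See Appendix A.1.

**Lemma 2.** With any $B$-search, Algorithm 2 satisfies $E[R_I]=O(\Lambda^2\sqrt{BST})$ for every group.

*Proof.* See Appendix A.2.

Together these lemmas give the main result.

**Theorem 1 (tracking regret).** Algorithm 2, using Algorithm 1 and without knowing $S$, satisfies
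$$E[R_I]=O\big(\Lambda^4g^{1/4}\sqrt{nST}\big)\qquad\text{for every }I\in\mathcal I .$$
In particular, $g=1$ gives every cell regret $\tilde O(\sqrt{nST})$, and the single group of all cells gives $E[R]=\tilde O(n^{3/4}\sqrt{ST})$.

If the network changes every $p$ slots, as in the experiments of [1], each cell loses $\tilde O(\sqrt{n/p})$ per slot, however far the optimum jumps. A shared ABS ratio from a finite set $\Gamma$ can be included by running the search for each value in turn. This multiplies $B$ by $|\Gamma|$ and the bound by $\sqrt{|\Gamma|}$.

**Theorem 2 (convergence time).** For a fixed response and $\varepsilon,\beta\in(0,1/2)$, a configuration with $f(x)\ge f^*-\varepsilon$ can be found with probability at least $1-\beta$ in
$$O\Big(\frac n{\varepsilon^2}\log^2\frac{nL}{\varepsilon\beta}\Big)$$
slots.

*Proof.* See Appendix A.3.

**Theorem 3 (polynomial time).** With any contraction solver, Algorithm 3 is a $B$-search with $B=O(n^2Q^2\Lambda)$. With the solver of [12], Algorithm 2 therefore attains $E[R]\le\mathrm{poly}(n,\Lambda)\sqrt{ST}$ in time polynomial in $n$, $T$ and $\log L$.

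*Proof.* See Appendix A.4.

### 6.2 | Lower Bounds

**Theorem 4.** There is an absolute constant $c>0$ for which the following hold, even with $L=1$ and independent Bernoulli observations.

(a) Let $T\ge n^3S$. For every learner, even one that knows $S$, there are a response sequence and a cell $i$ with
$$E[R_{\{i\}}]\ge c\sqrt{nST/\log(nT)}.$$

(b) Let $\varepsilon\le1/(10n)$. A learner that outputs $x$ with $f(x)>f^*-\varepsilon$ with probability at least $3/4$ on every fixed response needs $cn/(\varepsilon^2\log(n/\varepsilon))$ slots in the worst case.

*Proof.* See Appendix A.5.

Since $R_I\ge R_{\{i\}}$ for $i\in I$, Theorem 1 is optimal up to logarithms for groups of bounded or polylogarithmic size. The last result shows that these rates cannot be obtained from the network-wide minimum alone.

**Proposition 1.** If the learner observes only a Bernoulli variable with mean $f(x_t)$, then some fixed competitive response with $L=1$ forces $E[R]\ge T^{n/(n+1)}/16$.

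*Proof.* See Appendix A.6.

## 7 | CONCLUSIONS

With per-cell reports, an unknown competitive network with $n$ coupled parameters can be tracked at the per-cell cost of an $n$-armed bandit. No model, curvature condition or knowledge of the change rate is needed. The results concern fairness across cells, and they do not cover optimization of the pooled percentile used in [1].

Two questions remain open. For the network-wide minimum, the optimal dependence on $n$ lies between $n^{1/2}$ and $n^{3/4}$. We also do not know whether the rate of Theorem 1 can be attained in polynomial time.

## APPENDIX A: PROOFS

### A.1 Proof of Lemma 1

**Geometry.** Since $\sum_iw_i=1$, the convex objective in step 2 is at least $\|x\|/2-1$, so it has a minimizer. The $2n$ pyramids partition space up to a null set. Differentiating under the expectation gives
$$P(Z\in P_i^-(x))=P(Z\in P_i^+(x))+w_i/2. \tag{6}$$
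Summing over $i$ yields $\sum_iP(Z\in P_i^+(x))=1/4$.

As $w_i>0$, each $P_i^-(x)$ contains some $z\in[0,1]^n$. For this point, $x_i\ge z_i\ge0$ and $x_j-x_i\le z_j-z_i\le1$ for all $j$. Hence $x\ge0$ and $x\in\mathcal X$.

**Duration.** Put $\phi=W_\ell/(2g)$ for a short stage and $\phi=1/4$ for a full one. By (6), every stage that does not return removes at least a fraction $\phi$ of $K$. The last stage starts with volume at least $\rho^n$, so
$$\sum_{\text{stages}}\phi\le n\log(1/\rho)+1=O(n\Lambda). \tag{7}$$
Every completed stage also satisfies
$$\max\{\sqrt\ell,\ \ell\sqrt{g/m}\}\le4\phi D. \tag{8}$$
For a full stage this is immediate. For a short stage it follows from $\sqrt{g\ell/m}\le W_\ell\le1$. In particular $\ell\le4\phi m$, and the total duration is $O(n\Lambda^2/\delta^2)$ whatever the observations.

**Consistency.** By induction, the records satisfy
$$v_i^s-v_i^{s'}\le Ld_i(x^s-x^{s'}).$$
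Indeed, these inequalities and subadditivity give $A_i^-\le A_i^+$, and clipping preserves them for the next record.

From now on, assume $\mathcal E$ and a fixed response. We claim that $\|v^s-u(x^s)\|\le\varepsilon$ for all records. If this holds for the existing records, then (1) gives
$$A_i^-\le u_i+\varepsilon,\qquad A_i^+\ge u_i-\varepsilon. \tag{9}$$
The next sample mean lies within $\varepsilon$ of $u_i(x)$, and by (9) it remains there after clipping. This proves the claim and (S1).

**Proof of (S2).** Suppose that $f^*\ge\lambda+4\varepsilon$ and the search fails. Define $\hat u_i$ by clipping $u_i$ to the final envelopes. Then $\hat u(x^s)=v^s$, and $\|\hat u-u\|\le\varepsilon$ by (9). Moreover $\hat u$ satisfies (1), because each term in the envelopes does and the inequality is preserved by maxima and minima.

Set $G(z)=\hat u(z)+\varepsilon z-\lambda-3\varepsilon$. The compact set $\{z\in[0,1]^n:G(z)\ge0\}$ contains a maximizer of $f$. Let $y$ minimize the sum of coordinates over this set. Lowering $y_i$ cannot lower $G_j$ for $j\ne i$. Hence
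$$y_i>0\ \Rightarrow\ G_i(y)=0,\qquad\hat u(y)\ge\lambda+2\varepsilon,\qquad u(y)\ge\lambda+\varepsilon. \tag{10}$$

We show that no $z$ with $\|z-y\|\le\rho$ is ever removed. By subadditivity,
$$z\in P_i^-(x)\Rightarrow d_i(y-x)\le2\rho,\qquad z\in P_i^+(x)\Rightarrow d_i(x-y)\le2\rho. \tag{11}$$
In a short stage, a flagged cell has $u_i(x)<\lambda$. If $z\in P_i^-(x)$, then $u_i(x)\ge u_i(y)-2L\rho>\lambda$. So this pyramid is kept.

In a full stage that does not return, some $j$ has $\hat u_j(x)<\lambda+\varepsilon$. By (1) and (10), $\|x-y\|>\varepsilon/(2L)$. Thus $\sigma=\|x-y\|-2\rho$ satisfies $\varepsilon\sigma>2L\rho$. There are two cases.

- If $z\in P_i^-(x)$, then $x_i-y_i\ge\sigma$. By (11), $G_i(x)\ge G_i(y)-2L\rho+\varepsilon\sigma>0$, and $P_i^-(x)$ is kept.
- If $z\in P_i^+(x)$, then $y_i\ge x_i+\sigma>0$, so $G_i(y)=0$. By (11), $G_i(x)\le2L\rho-\varepsilon\sigma<0$, and $P_i^+(x)$ is kept.

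The surviving points have volume at least $\rho^n$ inside the cube, which contradicts failure.

**Proof of (S3).** Consider a stage of current length $\ell$. Put $\Delta_I=(\lambda-f_I(x))_+$ and $s_0=\sqrt{5\Lambda/\ell}$, so that $s_0\ge\varepsilon$.

For $s\in(s_0,1]$, the integer $\ell'=\lfloor4\Lambda/s^2\rfloor+1$ satisfies $\ell'\le5\Lambda/s^2<\ell$. By (2), every group with $\Delta_I\ge s$ has a flagged cell after $\ell'$ slots. Since (4) did not hold then,
$$\sum_{I:\Delta_I\ge s}p_I\le\frac{\sqrt{5\Lambda g/m}}s. \tag{12}$$

This has two consequences. First, $p_I\ge1/(2n)$ gives $\Delta_I\le\max\{s_0,\,2n\sqrt{5\Lambda g/m}\}$, and therefore
$$c_I\le\ell\Delta_I+\sqrt{\Lambda\ell}\le(2\sqrt5\,n+1)D\sqrt\Lambda\le1/\eta. \tag{13}$$
Second, integrating (12) and using (3) and (8), every completed stage satisfies
$$\sum_Ip_Ic_I\le\sqrt{\Lambda\ell}+\sqrt{5\Lambda}\Big(\sqrt\ell+\ell\sqrt{g/m}\,\log\frac1\varepsilon\Big)=O(\Lambda^{3/2}\phi D).$$

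By (13) and $e^a\le1+2a$ on $[0,1]$, a stage multiplies $\sum_Ie^{\eta C_I}$ by at most $\exp(4\eta\sum_Ip_Ic_I)$. With (7), this gives
$$C_I\le\frac{\log n}\eta+4\sum_{\text{stages}}\sum_{I'}p_{I'}c_{I'}=O(nD\Lambda^{5/2}).$$
By (3) and (13), the sum in (S3) is at most $C_I+2\sum\sqrt{\Lambda\ell}+1/\eta$, where the middle sum is over completed stages. By (7) and (8), this is also $O(nD\Lambda^{5/2})$. Finally, $D=O(\sqrt{g\Lambda}/\delta)$. □

### A.2 Proof of Lemma 2

The pathwise bounds below hold on $\mathcal E$. The inequality $\lambda+\delta_j\le1$ is always preserved. A phase $j\ge1$ follows a completed phase of $N4^{j-1}\ge2^j$ rounds, so $2^j\le T$. All calls are therefore admissible, and they fit in their phases or blocks.

**Number of episodes.** Under a fixed response, (S3) and (3) prevent (G1), while (2) prevents (G2). As long as an episode has seen no change, induction using (S1) and (S2) gives
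$$f(\bar x)\ge\lambda,\qquad f^*\le\lambda+\delta_j \tag{14}$$
at the start of phase $j$. Indeed, $f^*-\lambda$ lies in $[\delta_j/2,\delta_j]$ if the higher refinement succeeds. It lies in $[\delta_j/4,3\delta_j/4]$ if only the lower one succeeds, and in $[0,\delta_j/2]$ otherwise.

By (14), (S1) and (2), neither restart condition can occur before a change. Hence there are at most $S$ episodes and $SJ$ phases.

**Decomposition.** At most $S$ rounds contain a change or are cut by the horizon. They cost at most $JS$. Divide the other rounds into *pieces*, the maximal runs inside one phase and one stationary period. There are at most $2SJ$ pieces. Their lengths $r$, in rounds, sum to at most $T/J$, so
$$\sum_{\text{pieces}}\sqrt r\le\sqrt{2ST}. \tag{15}$$
With $\lambda$ the current level, the regret of a slot is at most
$$(\lambda-f_{t,I}(x_t))_++(f_t^*-\lambda)_+ .$$

**First term, incumbent slots.** The monitor does not trigger in the first $r-1$ rounds of a piece. By (2), $r(\lambda-f(\bar x))_+\le1+2\sqrt{\Lambda r}$. Across all lanes, these slots cost at most $3J\sqrt{\Lambda r}$ per piece.

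**First term, search slots.** Consider a search with target $\lambda'\ge\lambda$ and tolerance $\delta$. Discard its last slot, at cost at most one. Neither (G1) nor (G2) occurs in what remains.

Split a stage of length $\ell$ into parts with a fixed response. On a part of length $\ell'$, (2) and the absence of (G2) give
$$(\lambda'-f_{t,I}(x))_+\le c_I/\ell+\sqrt{\Lambda/\ell}+2\sqrt{\Lambda/\ell'}.$$
The stage thus costs at most $c_I+3\sqrt{\Lambda\ell}$, plus $2\sqrt{\Lambda\ell'}$ for each part after the first.

By the absence of (G1), the search costs at most $6B/\delta+1\le7B/\delta$, plus these extra terms. Over the whole horizon there are at most $JS$ extra parts, and they are disjoint. Their total contribution is at most $2\sqrt{\Lambda JST}$.

**Second term.** Consider a piece in phase $j$, and put $\alpha=f^*-\lambda$. The pieces with $\alpha<3\delta_j$ cost at most $3JN2^j$ in the whole phase. For any other piece, $\alpha\in[3\delta_k,6\delta_k)$ for some $k\le j$.

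Call a block of lane $k$ *revealing* if all its rounds lie in one stationary period with $f^*-\lambda\in[3\delta_k,6\delta_k)$. The revealing blocks are determined when the phase starts. At most two other blocks of lane $k$ meet the piece. Its rounds in those blocks cost at most
$$6\delta_kJ\min\{r,2N4^k\}\le9J\sqrt{Nr}.$$

By (S2), an active revealing block ends the episode, unless it has already ended. Let $V_k$ count the revealing blocks up to and including the first active one, or all of them if none is active. At most $V_k$ revealing blocks are entered, and each costs at most $6JN2^k$.

**Summation.** Draw all activations at the start of the phase, and let $M_k$ be the number of active blocks in lane $k$. Given the preceding history, both $V_k$ and $M_k$ have expectation at most $2^{j-k}$. The terms charged to the phase sum to
$$\Xi=3JN2^j+56B2^j+\sum_{k\le j}2^k(6JNV_k+7BM_k),$$
whose conditional expectation is $O(J^2N2^j)$. Using (15), $N\ge\Lambda$ and $P(\mathcal E^c)\le1/T$, we obtain
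$$E[R_I]=O\Big(JS+J\sqrt{NST}+J^2N\,E\sum_{\text{phases}}2^j\Big).$$

An episode of $t$ slots has $\sum2^j\le2+4\sqrt{t/N}$. The sum over all phases is therefore at most $2S+4\sqrt{ST/N}$ on $\mathcal E$, and it is always at most $2T$. Hence $E[R_I]=O(J^2(NS+\sqrt{NST}))$. This proves the lemma when $NS\le T$. Otherwise $R_I\le T\le\sqrt{NST}$. □

### A.3 Proof of Theorem 2

Take $g=1$ and $\Lambda=C\log(nL/(\varepsilon\beta))$. In a single lane, run only the refinement searches for $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$, without idle slots. By Lemma 1 they always use at most $T'=O(n\Lambda^2/\varepsilon^2)$ slots. For a large absolute constant $C$, (2) fails with probability at most $2nT'^2e^{-2\Lambda}\le\beta$. When (2) holds, (14) gives $f(\bar x)\ge f^*-\varepsilon$. □

### A.4 Proof of Theorem 3

A map $F$ is *topical* if $F_i(x)-F_i(y)\le\max(x-y)$ for all $i,x,y$. Equivalently, it is monotone and commutes with adding scalars. Topical maps are nonexpansive.

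**The solver's input is valid.** As in A.1, the interval (5) is nonempty and the recorded values satisfy the topical inequalities. At any time, the upper endpoint of (5) extends them to a topical map of the whole grid.

For any such extension, $\bar H$ is monotone and agrees with $H$ on the grid. It commutes with scalars, because its integrand increases by $h$ when $\theta$ increases by one. Thus $\Psi$ is a $(1-\gamma)$-contraction.

The deterministic solver therefore stops within $Q$ queries. Its output is valid for every topical extension of the recorded values, since all of them produce the same run. A query needs at most $n+1$ grid values, so each call makes at most $Q'$ evaluations.

**Correctness.** Assume $\mathcal E$ and a fixed response. By (1), the map
$$F(x)=x^\uparrow+(\mu-u(x^\uparrow))/L$$
is topical. If $f^*\ge\lambda+\delta$, rounding down a maximizer in $[0,1]^n$ gives a grid point $y\in\mathcal X$ with $f(y)\ge\mu$. In that case let $U(x)=y+\max(x-y)$, the least translate of $y$ above $x$. The map $U$ is topical, with $U(x^\uparrow)=U(x)$ and $F(U(x))\le U(x)$.

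We prove two claims by downward induction on $r$:

(i) Any output $x'$ of $\mathrm{Lift}_r(x)$ satisfies $x'\in\mathcal X$, $x'\ge x$ and $f(x')\ge\mu-5\varepsilon_r$.

(ii) If $f^*\ge\lambda+\delta$, the call does not fail and $x'\le U(x)$.

Both are clear when $\varepsilon_r\ge1$. Otherwise, by (2) and $h\le\varepsilon_r/L$, the unclipped value at $q$ lies between $F(q')-3\varepsilon_r/L$ and $F(q')$. By induction it is at least $F(q)-3\varepsilon_r/L$, and in case (ii) it is at most $F(U(q))\le U(q)$. Both bounding maps are topical, so clipping preserves these bounds, as in (9).

If the test in step 3 passes, then $F(z)\le z+2h+3\varepsilon_r/L\le z^\uparrow+5\varepsilon_r/L$. Since $z\ge x$, this proves (i).

For (ii), extend the final records by the minimum of $U$ and the upper endpoint of (5). Let $x$ be the point after step 1, and put $y'=U(x)$ and $s=(\max(\zeta-y'))_+$. Since $H(y')\le y'$,
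$$\bar H(\zeta)\le y'+s,\qquad\Psi(\zeta)\le y'+(1-\gamma)s .$$
The solver's guarantee gives $s\le\xi/\gamma=h/2$. Hence $z\le y'$, and so $z^\uparrow\le y'$.

Both $x$ and $y'$ lie in $\mathcal X$ and $\min(y'-x)=0$, so $y'\le x+2$. The upper clipping in $\Psi(\zeta)$ is thus inactive, and
$$H(z)\le\bar H(\zeta)\le\Psi(\zeta)+3\gamma\le\zeta+\xi+3\gamma\le z+2h .$$
The test passes, proving (ii). At $r=0$, the two claims give (S1) and (S2).

**Cost.** There are at most $Q'^{\,r+1}$ stages at depth $r$, each of length at most $2\Lambda/\varepsilon_r^2$. The duration is therefore $O(Q'\Lambda/\varepsilon^2)$.

By (i), each such stage has $f(q')\ge\lambda-10Q'\varepsilon_r$, so it contributes $O(Q'\Lambda/\varepsilon_r)$ to (S3). Since $\varepsilon_r=(2Q')^r\varepsilon$, the sum over depths is $O(Q'^2\Lambda/\varepsilon)$.

Every evaluation consumes a slot, the recursion has depth $O(\Lambda)$, and recorded values have $O(\Lambda)$ bits per coordinate. The tests in Algorithm 2 involve polynomially many intervals. The total time is thus polynomial with the solver of [12], and Lemma 2 gives the regret bound. □

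### A.5 Proof of Theorem 4

**Construction.** Fix integers $\tau\ge1$ and $b\ge7\log(n\tau)$, and suppose first that $n\ge4b$. Put $\kappa=\lfloor n/(4b)\rfloor$ and $r=\lfloor n/2\rfloor$. Let $\varepsilon$ satisfy $60\tau\varepsilon^2\le1$ and $\kappa\varepsilon\le1$.

Draw disjoint sets $A_1,\dots,A_\kappa$ of $b$ cells uniformly at random, and let $A_{\kappa+1}$ contain the other cells. Let $x_{(r)}$ be the $r$-th smallest coordinate of $x$, and put $\psi(s)=\mathrm{clip}_{[0,1]}(\kappa s)$. For $i\in A_l$ define
$$\chi_i^0(x)=\psi(x_i-x_{(r)}),\qquad\chi_i(x)=\max\Big\{\chi_i^0(x),\ \min_{j\in A_1\cup\dots\cup A_{l-1}}\psi(x_i-x_j)\Big\},$$
where an empty minimum equals one. Set $u_i=\frac12+\varepsilon\chi_i$.

The functions $x_i-x_j$ and $x_i-x_{(r)}$ satisfy (1) with constant one. Hence $u$ is competitive with $L=1$. Taking $x_i=(l-1)/\kappa$ on $A_l$ shows that $f^*=\frac12+\varepsilon$.

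**Claim.** With probability at least $3/4$, each of the first $\kappa\tau$ configurations leaves at least $n/8$ cells at performance $\frac12$.

Let $\mathrm{Low}(x)$ be the $r$ cells with the smallest coordinates, breaking ties by index. Divide time into $\kappa$ windows of $\tau$ slots. Call a configuration in window $l$ a *hit* if $A_l\subseteq\mathrm{Low}(x)$.

If $x$ is not a hit, some $j\in A_l$ has $x_j\ge x_{(r)}$. Then $\chi_i(x)=\chi_i^0(x)$ for all cells in later sets. In particular, the cells of $\mathrm{Low}(x)\cap A_{\kappa+1}$ have performance $\frac12$, and there are at least $r-\kappa b\ge n/8$ of them. It remains to bound the probability of a hit.

Consider a delayed environment in which, during window $l$, the cells in sets after $A_l$ use $\chi^0$ instead of $\chi$. It agrees with the true environment until the first hit, so a hit is equally likely in both.

In the delayed environment, condition on $A_1,\dots,A_{l-1}$ and on the history before window $l$. Then $A_l$ is a uniform $b$-subset of at least $3n/4$ cells. If its cells also used $\chi^0$ during this window, the configurations would be independent of $A_l$. A hit in the window would then have probability at most $\tau(2/3)^b$.

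All means lie in $[\frac12,\frac34]$. Relative to this last experiment, the likelihood ratio of the delayed environment therefore has second moment at most
$$(1+6\varepsilon^2)^{b\tau}\le e^{b/10}.$$
By Cauchy–Schwarz, a hit in window $l$ has probability at most
$$\sqrt{\tau(2/3)^be^{b/10}}\le\sqrt{\tau e^{-0.3b}}\le1/n .$$
Summing over $\kappa\le n/4$ windows proves the claim.

**Part (a).** Take $T_0=\lfloor T/S\rfloor$, $b=\lceil7\log(nT)\rceil$, $\tau=\lceil T_0/\kappa\rceil$ and $\varepsilon=(60\tau)^{-1/2}$. The condition $T_0\ge n^3$ ensures $\kappa\varepsilon\le1$. Use an independent partition in each of $S$ periods of length $T_0$, extending the last period to the horizon. The expected regret, averaged over cells, is at least
$$\tfrac3{32}\varepsilon ST_0=\Omega(\sqrt{\kappa ST}).$$
Some sequence and cell attain this average.

**Part (b).** Take $\tau=\lfloor1/(60\varepsilon^2)\rfloor$ and $b=\lceil7\log(n\tau)\rceil$, and treat the output as one more configuration. By the claim, at least $\kappa\tau$ samples are needed.

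**The case $n<4b$.** Here it suffices to prove the bounds $\Omega(\sqrt{ST})$ and $\Omega(\varepsilon^{-2})$. Let $u_1=\frac12+\varepsilon(x_1-x_2)_+$, and give every other cell performance $\frac12+\varepsilon$. Obtain a second response by exchanging cells 1 and 2. Every configuration leaves cell 1 short by $\varepsilon$ in the first response or cell 2 short by $\varepsilon$ in the second.

The Kullback–Leibler divergence is at most $12\varepsilon^2$ per slot. By Pinsker's inequality, the total variation distance is at most $1/4$ for $1/(96\varepsilon^2)$ slots. Under a uniform choice of response, each configuration in this time leaves cell 1 or cell 2 short with probability at least $3/8$. This gives (b). Taking $\varepsilon=(96T_0)^{-1/2}$ and independent choices in the $S$ periods gives (a). □

### A.6 Proof of Proposition 1

Let $\varepsilon=T^{-1/(n+1)}/8$. Let $y$ range over the points of $[0,1]^n$ with $y_n=0$ and all coordinates multiples of $2\varepsilon$. Their number $M$ is at least $(2\varepsilon)^{-(n-1)}$, so $M\ge4$ and $T\varepsilon^2/M\le1/256$.

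The response $u_i^y(x)=\frac12+(\varepsilon-d_i(y-x))_+$ is competitive with $L=1$ and has $f^*=\frac12+\varepsilon$. Its minimum equals $\frac12$ outside the set $\{x:\max(y-x)-\min(y-x)<\varepsilon\}$. These $M$ sets are disjoint.

When all observations have mean $\frac12$, one of the sets receives at most $T/M$ visits in expectation. The divergence from this experiment to the corresponding response is at most $4\varepsilon^2T/M\le1/64$. By Pinsker's inequality, the set receives at most $T/2$ expected visits under that response. The regret is therefore at least $\varepsilon T/2=T^{n/(n+1)}/16$. □
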